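# Large high-frequency sensor noise acts as a delay in non-overshooting control of integrator chains

Claude

*Autonomous unpublished manuscript*

*Abstract:* For a disturbed integrator chain of order $r$ with bounded gain, the narrowest corridor into which a causal controller can bring the error without overshoot is determined asymptotically. Any number of sensors is allowed. In each of finitely many frequency bands, each sensor has a known noise bound $\mathrm e^{\lambda\varphi}$, and $\lambda\to\infty$. In the lowest band, all levels $\varphi$ are assumed nonzero, and that of one position sensor negative. The optimum over all controllers, linear or not, then agrees to leading order with the optimum for noise-free measurements delayed by $\kappa\lambda$. The constant $\kappa$ is read from a matrix spectral factor. For one sensor it is Bode's integral. For two sensors it is given by a three-phase Dirichlet problem. For the double integrator with gain $k$, disturbance bound $L<k$, and noise of amplitude $N\to\infty$ above the frequency $\Omega$, the optimal width is asymptotic to $L\frac{k+L}{k-L}\big(\frac{2\ln N}{\pi\Omega}\big)^2$.

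**Nomenclature**

| Symbol | Meaning |
|---|---|
| $e,\ u,\ d$ | tracking error, control, disturbance |
| $k,\ L$ | bounds on $\lvert u\rvert$ and $\lvert d\rvert$ |
| $r,\ m$ | system order, number of sensors |
| $n_j,\ \varphi_j$ | noise of sensor $j$, its logarithmic level |
| $W_\lambda$ | least width of a non-overshooting corridor |
| $D_r(k,L)$ | least width under a unit delay |
| $\kappa\lambda$ | effective delay of the sensors |
| $P[\varphi]$ | Poisson integral of $\varphi(\omega)$ in $\Pi=\{\operatorname{Re}s>0\}$ |
| $B[\varphi]$ | Bode integral $\frac2\pi\int_0^\infty\varphi(\omega)\omega^{-2}d\omega$ |
| $a^+,\ \operatorname{sat}a$ | $\max\{a,0\}$, projection of $a$ onto $[-1,1]$ |

## 1 Introduction

The subject of this paper is the accuracy that remains possible when overshoot is forbidden, the gain is bounded, and the sensors are noisy. A landing aircraft is the standard example. It should come close to the reference and never pass it.

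Non-overshooting stabilization with exact measurements is well developed. Krstic and Bement [2] used backstepping, Polyakov and Krstic [3] used homogeneous feedback, and Ruderman and Efimov [4] used a quasi-continuous sliding mode. Wang and Mao [1] proposed a bounded-gain sliding mode for UAV control with position and velocity measurements. They argued that the sliding surface separates high-frequency noise from the state. They also observed that low-frequency errors remain, and suggested fusion of several sensors as a remedy. This raises two questions. How much of the noise can *any* non-overshooting controller remove? When does another sensor help?

If only the noise amplitude $N$ is known, an undetectable bias already forces a corridor of width $2N$. For this noise model, Seeber and Haimovich [5] found the optimal accuracy of exact differentiators. Spectral information is exploited by filtering differentiators [6] and by suitable high-gain observers [7]. Their analyses give power-law error bounds for particular designs.

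For linear filters, attenuation costs phase lag through Bode's integral [8, 9]. Fusion filters are commonly designed to approach the pointwise minimum of the noise spectra [10]. These results do not determine the best accuracy of a nonlinear controller with bounded gain.

In this paper, both questions are answered to leading order for noise with a large dynamic range, under the assumptions of Section 2.1. The contributions are:

1) For every order and any number of sensors, the noise costs exactly as much as a pure delay (Theorem 4.1).
2) For order two the constant is explicit. High-frequency noise cannot be removed completely, but its cost grows only as $\ln^2N$ (Corollary 4.1).
3) If no two sensors are accurate in a common band, fusion gains nothing to leading order (Theorem 3.1).
4) For two sensors that are both accurate in the lowest band, a necessary and sufficient condition for a gain is given (Theorem 3.2).

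The lower bound develops the familiar method of indistinguishable signals, used for example in [5]. Harmonic maps into buildings, which are known to govern other exponential limits [15], supply an auxiliary estimate in the Appendix.

## 2 Problem description and analysis

*2.1 Error system and sensors*

Consider, for $t\ge0$,
$$e^{(r)}=u+d,\qquad |u|\le k,\quad |d|\le L,\quad 0<L<k, \tag{1}$$
$$y_j=e^{(r_j)}+n_j,\qquad j=1,\dots,m, \tag{2}$$
where $0\le r_j<r$ and $r_1=0$. The measurable disturbance $d$ includes the $r$-th derivative of the reference.

Fix edges $0=\omega_0<\omega_1<\dots<\omega_M=\infty$. Band $b$ is $\{\omega_{b-1}\le|\omega|\le\omega_b\}$. Let $\varphi_j$ be a step function with the real value $\varphi_{jb}$ inside band $b$. The noise is *admissible* if
$$n_j=\sum_b n_{jb},\qquad \sup_{t\in\mathbb R}|n_{jb}(t)|\le \mathrm e^{\lambda\varphi_{jb}}, \tag{3}$$
and the distributional Fourier transform of $n_{jb}$ is supported in band $b$. A sensor is called *accurate* in a band if its level there is negative. Throughout, we assume
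$$\varphi_1(0)<0,\qquad \varphi_j(0)\ne0\quad(j=2,\dots,m). \tag{4}$$
Thus the other sensors may have large low-frequency errors. All limits are taken as $\lambda\to\infty$ with the remaining data fixed.

Write $e=x+z$, where $z^{(r)}=u$ and $z$ has zero initial values. The controller knows $z$, so its information is
$$Y_j=y_j-z^{(r_j)}=x^{(r_j)}+n_j,\qquad x^{(r)}=d .$$
These signals do not depend on $u$. A *controller* is any causal map from them to measurable inputs with $|u|\le k$. It may use the bounds (3), but it is not told the initial state.

*2.2 Performance metric*

Let $a=(e(0),\dots,e^{(r-1)}(0))$ and
$$\mathcal D=\Big\{a:\ \sum_{i<r}a_i\frac{t^i}{i!}+(k-L)\frac{t^r}{r!}\ge0\ \text{ for all }t\ge0\Big\}.$$
Outside $\mathcal D$, the disturbance $d\equiv-L$ makes $e$ negative under every control. In particular, the global non-overshooting claim of [1] requires a restriction on the initial values.

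A controller *achieves the corridor* $W$ if, for all $a\in\mathcal D$, all disturbances and all admissible noises,
$$e(t)\ge0\quad(t\ge0),\qquad e(t)\le W\quad(t\ge T(a)),$$
where $T$ is bounded on bounded sets. Let $W_\lambda$ be the infimum of the achievable $W$.

*2.3 Comparison system with delay*

Let $x=z=0$ for $t\le0$, with $|x^{(r)}|\le L$ and $|z^{(r)}|\le k$. Suppose that $z$ up to time $t$ may depend only on $x$ up to time $t-\tau$. For $\tau=1$, let $D_r(k,L)$ be the infimum of the $W$ for which $|x+z|\le W/2$ can be guaranteed at all times. By scaling, the value for delay $\tau$ is $D_r(k,L)\tau^r$.

**Lemma 2.1** (*Corridor under a pure delay*): The function $D_r$ is finite and continuous on $k>L>0$, and $D_r\ge2L/r!$. Moreover,
$$D_2(k,L)=L\,\frac{k+L}{k-L}. \tag{5}$$

All proofs are given in the Appendix.

## 3 Effective delay of the sensors

*3.1 Definition by spectral factorization*

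For $v\in\mathbb C^m$, put $\ell_0v=v_1+\dots+v_m$ and $\ell_jv=v_j$. Put $\varphi_0=0$, and let $\xi_1,\dots,\xi_m$ be the unit vectors.

By the Wiener–Masani theorem [11], a positive definite matrix function that is bounded and has a bounded inverse equals $G^*G$ almost everywhere, with $G$ and $G^{-1}$ bounded and holomorphic in $\Pi$. Choose $G=G_\lambda$ so that
$$|G(i\omega)v|^2=\sum_{j=0}^m \mathrm e^{2\lambda\varphi_j(\omega)}|\ell_jv|^2 . \tag{6}$$
This is the factorization that a Wiener filter would use for a white signal seen through the same noise levels.

**Lemma 3.1** (*Effective delay*): Under (4), there is $\kappa\ge0$ such that
$$\ln|G(\sigma/\lambda)\xi_1|\to\kappa\operatorname{Re}\sigma,\qquad \ln|\ell_0G(\sigma/\lambda)^{-1}|\to-\kappa\operatorname{Re}\sigma, \tag{7}$$
uniformly on bounded subsets of $\Pi$. The same holds, with the same $\kappa$, if $\varphi_1,\dots,\varphi_m$ in (6) are replaced by uniformly bounded measurable $\varphi_j^\lambda$ that converge to them locally uniformly off $\pm\omega_1,\dots,\pm\omega_{M-1}$.

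*3.2 Effect of sensor fusion*

**Theorem 3.1** (*Comparison with Bode integrals*): Under (4),
$$B\big[(\min_{j\ge1}\varphi_j)^+\big]\le\kappa\le\min_{j\ge1}B[\varphi_j^+]. \tag{8}$$
If no band has two accurate sensors, then $\kappa=B[\varphi_1^+]$.

Now let $m=2$. For $j=0,1,2$, put
$$\theta_j^\circ=\big(\varphi_j-\max_{i\ne j}\varphi_i\big)^+,$$
where the index $0$ takes part in the maximum. A band has *type* $j$ if $\theta_j^\circ>0$ there. Let $S$ be the Poisson integral of the sum of the two largest of $\varphi_0,\varphi_1,\varphi_2$. For any triple $\theta$, write $\hat\theta_j=\theta_j-\sum_{i\ne j}\theta_i$. An open set *touches* a band if it contains a half-disc centred at an interior point of that band.

**Theorem 3.2** (*Two sensors*): Let $m=2$ and assume (4).

(i) There is exactly one triple of bounded continuous functions $\theta_j\ge0$ on $\Pi$ with boundary values $\theta_j^\circ$ inside the bands, such that
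$$\theta_i\theta_j=0\ \ (i\ne j),\qquad \hat\theta_0,\hat\theta_1,\hat\theta_2\ \text{ are superharmonic}. \tag{9}$$
The constant $\kappa$ is the derivative of $(S+\hat\theta_0)/2$ at $0$ along the positive real axis.

(ii) Suppose also that $\varphi_2(0)<0$, and let $\{i,j\}=\{1,2\}$. Then $\kappa<B[\varphi_j^+]$ if and only if some connected component of $\{P[\hat\theta_i^\circ]<0\}$ touches both a band of type $0$ and a band of type $j$.

**Remark 3.1:** Conditions (9) are the segregation inequalities of Conti, Terracini and Verzini [16]. Part (ii) does not require solving them. One explicit harmonic function decides whether sensor $i$ improves on the Bode integral of sensor $j$.

## 4 Non-overshooting control with measurement noise

**Theorem 4.1** (*Noise is equivalent to delay*): For the system (1)–(3), under assumption (4), for every $r\ge1$ and $m\ge1$,
$$\lim_{\lambda\to\infty}\frac{W_\lambda}{\lambda^r}=D_r(k,L)\,\kappa^r. \tag{10}$$

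**Corollary 4.1** (*High-frequency noise*): Replace (3) by the condition that every $n_j$ is bounded by $N$ and has spectrum in $|\omega|\ge\Omega>0$. As $N\to\infty$, the least width is asymptotic to $D_r(k,L)\big(2\ln N/(\pi\Omega)\big)^r$. For $r=2$, this is
$$\frac{4L}{\pi^2\Omega^2}\,\frac{k+L}{k-L}\,\ln^2N . \tag{11}$$

**Remark 4.1** (*Steps of the controller design*):

Step 1: Compute the spectral factor for slightly enlarged noise bounds.

Step 2: Pass the measurements through the linear filter (17). Its output approximates $x(t-\kappa\lambda)$, and the $r$-th derivative of the output is bounded by nearly $L$.

Step 3: Apply $u=k$ until the filter has settled. This is safe on all of $\mathcal D$.

Step 4: Run a nearly optimal controller for the delay problem, and add a slow approach to the corridor.

For $r=2$, Step 4 can use the Lipschitz law (13). Like the law of [1], it combines a linear sliding surface with a velocity limit, but it acts on a predicted state.

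## 5 UAV control application

*5.1 One channel with position and velocity sensors*

In the model of [1], each UAV channel has the form (1) with $r=2$, and its virtual input is treated as directly available. Let sensor 1 measure position and sensor 2 measure velocity.

**Example 5.1:** Take four bands with edges $(2-\sqrt3)\Omega$, $\Omega$, $(2+\sqrt3)\Omega$, and the levels
$$\varphi_1=(-1,1,-1,-1),\qquad \varphi_2=(-1,-1,1,-1).$$
The bands have types $0,1,2,0$, each with excess $1$, and $S=P[-1,1,1,-1]$. With $\zeta=(\Omega-s)/(\Omega+s)$, let
$$F=P[1,-1,1,-1]=\tfrac4\pi\operatorname{Re}\arctan\zeta^3 .$$
The zero set of $F$ cuts the $\zeta$-disc into six sectors, of types $0,1,2,0,2,1$. Put $\theta_j=|F|$ on the sectors of type $j$, and $\theta_j=0$ elsewhere.

Adjacent types differ. Hence, away from the centre, each $\hat\theta_j$ is locally $\pm F$ or $-|F|$, and the centre is removable. So (9) holds. Near $s=0$ we have $(S+\hat\theta_0)/2=P[0,0,1,-1]$. Therefore
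$$\kappa=\frac{2(2\sqrt3-3)}{\pi\Omega},\qquad B[\varphi_2^+]=\frac{2(\sqrt3-1)}{\pi\Omega},\qquad B[\varphi_1^+]=\frac{2(\sqrt3+1)}{\pi\Omega}.$$

Adding the velocity sensor narrows the corridor asymptotically by a factor of about $35$. However, $\kappa>0$ although some sensor is accurate at every frequency. The pointwise best noise level therefore does not determine the causal limit.

*5.2 Limitations*

The results give the leading term as $\lambda\to\infty$, with no error estimate for a given $\lambda$. The filter is infinite-dimensional and uses the noise bounds. The transient is safe, but its size and duration are not optimized. For $r\ge3$, the constant $D_r$ is not evaluated. No simulation or flight test is reported.

## 6 Conclusions

Under assumption (4), band noise of large dynamic range limits non-overshooting control of an integrator chain as a delay does. No nonlinear controller avoids this delay, and a linear filter followed by a bounded controller loses nothing further to leading order. The optimal corridor is the product of a factor set by the actuator and the disturbance and a factor set by the sensors.

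## Appendix

*Proof of Lemma 2.1:*

For each $\varepsilon>0$ there is a real $\rho\in C_c^\infty(0,1)$ with
$$\int\rho=1,\quad\int t^i\rho=0\ \ (0<i<r),\quad\int|\rho|\le1+\varepsilon,\quad\int t^r|\rho|\le\varepsilon. \tag{12}$$
To obtain it, take a probability density concentrated near $0$ and cancel its small moments with a fixed finite family of test functions. If $|x^{(r)}|\le L$, then $|(\rho*x)^{(r)}|\le(1+\varepsilon)L$, and Taylor's formula gives $|\rho*x-x|\le\varepsilon L$.

Choose $(1+\varepsilon)L\le k$ and dilate $\rho$, keeping its integral, until its support lies in $[1,\infty)$. Then $z=-\rho*x$ shows that $D_r$ is finite. The disturbances $\pm L$ give the same $z(1)$, so $D_r\ge2L/r!$.

Convex combinations of controllers show that $D_r$ is convex in $k$. Since $D_r(k,L)=LD_r(k/L,1)$, it is continuous. We also note that the response $z_x$ may be replaced by $(z_x-z_{-x})/2$. So we may assume that $z=0$ until the delay has elapsed.

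**Lower bound in (5).** Suppose $|e|\le W/2$ is guaranteed. In the run with $d\equiv L$, the error is bounded, so $|\dot e(t_1)|\le\varepsilon$ at some $t_1>1$. Now switch $d$ to $-L$ at time $t_1-1$. The control is unchanged until $t_1$, so $e(t_1)$ decreases by $L$ and $\dot e(t_1)$ by $2L$. Afterwards $\ddot e\le k-L$. Hence
$$W\ge L+\frac{(2L-\varepsilon)^2}{2(k-L)} .$$
Let $\varepsilon\to0$.

**Upper bound in (5).** Put $g(t)=x(t-1)$, $p=z+g+\dot g$ and $q=\dot z+\dot g$. Then
$$\dot p=q+\ddot g,\qquad\dot q=u+\ddot g,\qquad|e-p|\le L/2.$$
Fix $c\in(L,k)$ and $\varepsilon>0$, let $\beta=c^2/(k-c)$, and use
$$u=-k\operatorname{sat}\big(\gamma\,[\,q+c\operatorname{sat}(p/\beta)\,]\big). \tag{13}$$
Let $V=p-((c-q)^+)^2/(2(k-c))$, so that $V(0)=-\beta/2$. We show that, for large $\gamma$, $V$ increases whenever $V\le-\beta-\varepsilon$.

If $q>c-\delta$, then $\dot V\ge c-\delta-L-2k\delta/(k-c)$. Fix $\delta>0$ so small that this is positive.

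If $q\le c-\delta$, the bracket in (13) is negative. This is clear for $q<-c$. For $q\ge-c$ it follows from
$$p<-\beta+\frac{(c-q)c}{k-c}=-\frac{q\beta}{c}.$$
By monotonicity in $p$ and compactness, the bracket is bounded away from zero on this set. So $u=k$ there for large $\gamma$, and $\dot V\ge q-L+(c-q)>0$.

Thus $p\ge V\ge-\beta-\varepsilon$. By symmetry, $|e|\le L/2+\beta+\varepsilon$. Let $c\downarrow L$ and $\varepsilon\downarrow0$. ∎

*Proof of Lemma 3.1:*

Steps A–C find $\ln|Gv|$ up to $o(\lambda)$. Step D improves the error to $o(1)$ at distance $1/\lambda$ from zero frequency. We work along an arbitrary sequence $\lambda\to\infty$, with the levels $\varphi_j^\lambda$.

**A. A harmonic family of norms.** Let $\mathcal X$ be the set of functions on $\mathbb C^m\setminus\{0\}$ of the form
$$\mu\Big(\sum c_ib_i\Big)=\max\{w_i:c_i\ne0\},$$
where $(b_i)$ is a basis and $w\in\mathbb R^m$. Such a basis is called *adapted* to $\mu$, and the $w_i$ are the *weights*. The sublevel sets of $\mu$ form a flag of subspaces.

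The functions with a given adapted basis form an *apartment*, a copy of $\mathbb R^m$. Any two flags have a common adapted basis. With the Euclidean distance in apartments, $\mathcal X$ is a complete CAT(0) Euclidean building, namely the product of $\mathbb R$ and the cone over the Tits building (see [17]).

We have $\sup|\mu-\mu'|\le\operatorname{dist}(\mu,\mu')$. The dual $\mu^*(\ell)=\max\{-\mu(v):\ell v\ne0\}$ has weights $-w_i$ in the dual basis, so duality is an isometry.

Define boundary values
$$\mu_\omega(v)=\max\{\varphi_j(\omega):\ \ell_jv\ne0,\ 0\le j\le m\}.$$
Order the $\ell_j$ by decreasing $\varphi_j(\omega)$, and keep each one that is independent of its predecessors. The retained forms are dual to an adapted basis, and they satisfy $\mu_\omega^*(\ell_j)=-\varphi_j(\omega)$.

We use two known facts.

- [12, 13]: Lipschitz data on a circle, with values in a complete CAT(0) space, have a unique energy-minimizing (harmonic) extension. It is continuous on the closed disc and locally Lipschitz inside. The squared distance between harmonic maps is subharmonic, and locally uniform limits of harmonic maps are harmonic.
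- [14, Theorem 1.1]: For a harmonic map into a Euclidean building, not necessarily locally finite, the singular set is closed and has Hausdorff codimension at least two. A point is singular if none of its neighbourhoods is mapped into one apartment.

Map $\Pi$ conformally onto a disc. Replace the jumps of $\mu_\omega$ by geodesic interpolation on shrinking arcs. By subharmonicity of the squared distance, the extensions converge locally uniformly. The limit is a bounded harmonic map $s\mapsto\mu_s$. Comparison with constant maps shows that $\mu_s\to\mu_\omega$ as $s\to i\omega$ inside a band.

**B. The singular set $\Sigma$ is countable.** Off $\Sigma$, the weights are locally harmonic functions $w_i(s)$, unique up to order. So the polynomial $\prod_i(T-\partial w_i/\partial s)$ has holomorphic coefficients there. They are locally bounded in $\Pi$, because the map is locally Lipschitz. Since $\Sigma$ has zero length, Painlevé's theorem extends them across $\Sigma$.

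Outside a discrete set, each point has a disc $\Delta$ on which the distinct roots are holomorphic, never meet, and have constant multiplicities. Write each root as $\partial/\partial s$ of a real harmonic function. Locally on $\Delta\setminus\Sigma$, every weight is one of these functions plus a constant. The multiset of pairs (root, constant) is locally constant, and $\Delta\setminus\Sigma$ is connected and dense. Hence the weights are given by $m$ harmonic functions on all of $\Delta$.

Consider the set where two non-identical ones among these functions coincide. Apart from a discrete subset, it consists of smooth arcs. Off this set, the flag of $\mu_s$ is locally constant by continuity. Near a smooth point there are only two flags, one on each side. A basis adapted to both places a whole neighbourhood in one apartment. So $\Sigma\cap\Delta$ is discrete, and $\Sigma$ is countable.

**C. The logarithmic estimate.** We claim that, for $s\in\Pi$ and nonzero $v,\ell$,
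$$\lambda^{-1}\ln|G(s)v|\to\mu_s(v),\qquad\lambda^{-1}\ln|\ell G(s)^{-1}|\to\mu_s^*(\ell), \tag{14}$$
and that both limits are subharmonic.

Let $U(s,v)$ be the upper semicontinuous regularization of $\limsup\lambda^{-1}\ln|G(s)v|$. It is bounded and subharmonic in $s$ [18, §3.4]. It is unchanged when $v$ is scaled, and $U(s,v+v')\le\max\{U(s,v),U(s,v')\}$. Therefore, in any basis adapted to $\mu_s$,
$$\Phi(s):=\sup_{v\ne0}\big(U(s,v)-\mu_s(v)\big)=\max_i\big(U(s,b_i)-w_i(s)\big).$$
So $\Phi$ is subharmonic off $\Sigma$. It is bounded above because $\ln\|G\|=O(\lambda)$.

By (6) and the Poisson inequality, $U(\cdot,v)$ is at most the Poisson integral of $\omega\mapsto\mu_\omega(v)$. Take $\omega$ inside a band and a basis adapted to $\mu_\omega$. Then
$$\Phi(s)\le\max_i\big(U(s,b_i)-\mu_\omega(b_i)\big)+\operatorname{dist}(\mu_s,\mu_\omega),$$
so $\limsup\Phi\le0$ at $i\omega$. The remaining boundary points of $\Pi\setminus\Sigma$ form a countable, hence polar, set. The extended maximum principle [18, §3.6] gives $U(s,v)\le\mu_s(v)$ off $\Sigma$. The sub-mean inequality extends this to $\Sigma$.

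The same argument applies to $\ell G^{-1}$ and $\mu_s^*$. For its boundary step, use the retained forms of Step A and the inequality
$$|\ell_jG(s)^{-1}|\le\exp\big(-\lambda P[\varphi_j^\lambda](s)\big), \tag{15}$$
which follows from (6). This proves both upper estimates in (14). The lower estimates follow from them, from $|\ell v|\le|\ell G^{-1}||Gv|$, and from the duality of $\mu_s$ and $\mu_s^*$. The limits equal their subharmonic regularizations, which proves the claim.

**D. The estimate near zero frequency.** Put
$$h(s)=-\mu_s^*(\ell_0)=\min\{\mu_s(v):\ell_0v=1\}.$$
This function is superharmonic, and $h\ge0$ by (15).

Let $\delta=\min_{j\ge1}|\varphi_j(0)|>0$. Choose a half-disc about $0$, with diameter inside the lowest band, on whose closure $\operatorname{dist}(\mu_s,\mu_0)<\delta/2$. By (4), $\mu_0(\xi_1)=0$, whereas $|\mu_0(v)|\ge\delta$ for every nonzero $v\in\ker\ell_0$. Hence $\mu_s(v)\ne\mu_s(\xi_1)$ for such $v$, and so
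$$\mu_s(\xi_1+v)=\max\{\mu_s(\xi_1),\mu_s(v)\}.$$

Thus $h(s)=\mu_s(\xi_1)$ on the half-disc. So $h$ is also subharmonic there, and therefore harmonic. It vanishes on the diameter and extends by reflection. Define $\kappa$ by
$$h(s)=\kappa\operatorname{Re}s+O(|s|^2). \tag{16}$$

Consider the functions $\ln|G\xi_1|-\lambda h$ and $\ln|\ell_0G^{-1}|+\lambda h$. Both are subharmonic and $O(\lambda)$ on the half-disc. By (14), they are $o(\lambda)$ at each point of the open arc. By (4) and (6), their upper limits on the diameter are at most $o(1)$, uniformly.

For $s$ near $0$, harmonic measure on the arc has density $O(\operatorname{Re}s)$. Dominated convergence therefore bounds both functions above by $o(1)+o(\lambda)\operatorname{Re}s$. Their sum is nonnegative, since $\ell_0\xi_1=1$. So both are $o(1)$ at $s=\sigma/\lambda$, and (16) gives (7). ∎

*Proof of Theorem 3.1:*

On the imaginary axis,
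$$|\ell_0v|\le m\exp\big(-\lambda(\min_{j\ge1}\varphi_j)^+\big)|Gv|,\qquad|G\xi_j|\le\sqrt2\,\mathrm e^{\lambda\varphi_j^+}.$$
With (14) and $h\le\mu_s(\xi_j)$, these give $P[(\min_{j\ge1}\varphi_j)^+]\le h\le P[\varphi_j^+]$. If $\varphi$ is even and vanishes near $0$, the normal derivative of $P[\varphi]$ at $0$ is $B[\varphi]$. If $\varphi_j(0)>0$, then $B[\varphi_j^+]=\infty$. This proves (8).

Suppose no band has two accurate sensors. In a band where $\varphi_j<0$, write $v_j=\ell_0v-\sum_{i\ne j}v_i$. It follows that $|v_j|\le m\,\mathrm e^{-\lambda\varphi_j^+}|Gv|$ in every band. Since $\ell_0=\sum_{j\ge1}\ell_j$, we get $h\ge\min_{j\ge1}P[\varphi_j^+]$. Near $0$ this minimum is $P[\varphi_1^+]$, because $\varphi_j(0)>0$ for $j\ge2$. ∎

*Proof of Theorem 3.2:*

(i) For $m=2$, an element of $\mathcal X$ is given by its weights $w_1\ge w_2$ and, if $w_1>w_2$, by the line on which it equals $w_2$. So $\mathcal X$ is the product of a line, with coordinate $w_1+w_2$, and a union of rays, with coordinate $w_1-w_2$.

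The boundary values use only the three rays belonging to the lines $\ker\ell_j$. The corresponding subset is closed and convex. Projection onto it does not increase energy, so $\mu_s$ stays in it. Also $w_1+w_2=S$.

Let $\theta_j=w_1-w_2$ on ray $j$, and $\theta_j=0$ elsewhere. Then $-2\mu_s^*(\ell_j)=S+\hat\theta_j$. Step C now gives (9), and (16) gives the formula for $\kappa$.

For two solutions $\theta$ and $\theta'$, put
$$E=\sum_j|\theta_j-\theta_j'|=\max_j(\hat\theta_j-\hat\theta_j')=\max_j(\hat\theta_j'-\hat\theta_j).$$
Near a point where some $\theta_i>0$, both $\theta_i$ and $-\theta_i$ are superharmonic. All $\hat\theta_j$ are then harmonic, so $E$ is subharmonic there. The same holds with $\theta'$ in place of $\theta$. Thus $E$ is subharmonic wherever it is positive, and the maximum principle gives $E=0$.

(ii) Let $F=P[\hat\theta_i^\circ]$. Checking the boundary values gives $(S-F)/2=P[\varphi_j^+]$. Near $0$ we have $\theta_0>0$, so $h=(S-\hat\theta_i)/2$ and
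$$P[\varphi_j^+]-h=(\hat\theta_i-F)/2 .$$
The right side is nonnegative and superharmonic on all of $\Pi$. By Hopf's lemma, $\kappa=B[\varphi_j^+]$ if and only if $\hat\theta_i=F$.

If $\hat\theta_i=F$, then $\{F<0\}$ is the disjoint union of the open sets $\{\theta_0>0\}$ and $\{\theta_j>0\}$. So no component touches both types.

Conversely, suppose no component does. Label each component $0$ or $j$, in agreement with the bands it touches. Put $\theta_i=F^+$. For $l=0,j$, put $\theta_l=-F$ on the components labelled $l$, and $\theta_l=0$ elsewhere. These functions are subharmonic and have the required boundary values. Moreover,
$$\hat\theta_i=F,\qquad\hat\theta_0=-F-2\theta_j,\qquad\hat\theta_j=-F-2\theta_0$$
are superharmonic. By uniqueness, this triple is the solution. ∎

*Proof of Theorem 4.1:*

Steps A and B prove the upper bound. Steps C and D prove the lower bound. Put $\tau=\kappa\lambda$ and $\eta=\lambda^{-1/3}$.

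**A. A filter that turns noise into delay.** Fix a small $\varepsilon>0$. Let $R$ be the Laplace transform of the kernel (12). Then $R(\sigma)=1+O(\sigma^r)$, and $R$ decreases faster than any power on $\operatorname{Re}\sigma\ge-1$.

For $j\ge1$, let $\varphi_j^\lambda(\omega)$ be $\eta$ plus the largest $\varphi_{jb}$ over the bands within distance $3\eta$ of $\omega$. Let $G$ be the corresponding factor, and put
$$Q(\sigma)=\mathrm e^{-\kappa\sigma}G\big(\tfrac{\sigma+1}\lambda\big)\xi_1,\qquad A(\sigma)=\mathrm e^{\kappa\sigma}\ell_0G\big(\tfrac{\sigma+1}\lambda\big)^{-1}.$$
By (7), every subsequential limit of $Q$ or $A$ has constant Euclidean norm, and is therefore constant. Let $q$ be the Taylor polynomial of $Q$ at $0$ of degree $r-1$. Since $AQ=1$, we get $Aq\to1$ locally uniformly on $\operatorname{Re}\sigma>-1$. Define the vector filter
$$K(s)=G(s+1/\lambda)^{-1}\,q(\lambda s)\,R(\lambda s). \tag{17}$$

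By construction, $K(s)=\mathrm e^{-\tau s}\xi_1+O(s^r)$. So each $K_j(s)/s^{r_j}$ is holomorphic on $\operatorname{Re}s>-1/\lambda$. Its kernel is smooth and causal. For fixed $\lambda$, the kernel and its derivatives are $O(\mathrm e^{-t/(2\lambda)})$.

Apply $K_j(s)/s^{r_j}$ to $Y_j$, sum over $j$, and call the real part $g$. For the moment, use the signals on all of $\mathbb R$, extending $x$ by $d=0$ for $t<0$.

*Signal part.* It is $x$ filtered by $\ell_0K$. Let $\rho_\lambda$ be the kernel of $\ell_0K(\sigma/\lambda)$. This transform tends to $\mathrm e^{-\kappa\sigma}R(\sigma)$, and it is bounded by $|q(\sigma)R(\sigma)|$ because of (15). Inversion on $\operatorname{Re}\sigma=-1/2$ gives
$$\sup_t\ \mathrm e^{t/2}|\rho_\lambda(t)-\rho(t-\kappa)|\to0 .$$
The expansion of $K$ gives $\int\rho_\lambda=1$ and $\int(t-\kappa)^i\rho_\lambda=0$ for $0<i<r$. So, for large $\lambda$, the signal part is within $2\varepsilon L\lambda^r$ of $x(t-\tau)$, and its $r$-th derivative is at most $(1+2\varepsilon)L$ in modulus.

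*Noise part.* Let $|\operatorname{Re}s|\le1/(2\lambda)$, with $\operatorname{Im}s$ within $2\eta$ of band $b$. Seen from $s+1/\lambda$, the complement of the $3\eta$-neighbourhood of that band has harmonic measure $O(1/(\lambda\eta))$. By (15),
$$|\ell_jG(s+1/\lambda)^{-1}|\le\exp\big(-\lambda\varphi_{jb}-\lambda^{2/3}+C\lambda^{1/3}\big). \tag{18}$$

Let $\chi$ equal $1$ within $\eta/2$ of the band and $0$ beyond distance $\eta$, with slope $O(1/\eta)$. For $0\le l\le r$, Cauchy's estimates bound the Sobolev $H^1$ norm of $\chi(\omega)(i\omega)^{l-r_j}K_j(i\omega)$ by a power of $\lambda$ times the right side of (18). Near $s=0$, the division by $s^{r_j}$ is handled by the maximum principle.

The $H^1$ norm of a multiplier bounds the $L^1$ norm of its kernel. Inserting $\chi$ does not change the action on $n_{jb}$. Hence the noise part and its first $r$ derivatives tend to zero, uniformly over admissible noises.

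*Start-up.* The actual filter receives no data for $t<0$. This changes $g$ and its first $r$ derivatives by at most $C_\lambda(1+|a|)\mathrm e^{-t/(4\lambda)}$. An upper bound on $|a|$ can be computed from $r$ samples of $Y_1$ in $[0,1]$. So the controller can choose $T_0\ge1+\tau$ such that
$$|g^{(r)}(t)|\le L_1:=(1+3\varepsilon)L,\qquad|g(t)-x(t-\tau)|\le3\varepsilon L\lambda^r\qquad(t\ge T_0). \tag{19}$$

**B. The controller.** Apply $u=k$ on $[0,T_0]$. This keeps $e\ge0$ for every $a\in\mathcal D$.

For $t\ge T_0-\tau$, write $g(t+\tau)=X(t)+\tilde x(t)$, where $X$ is the Taylor polynomial of degree $r-1$ at $T_0-\tau$. The signal $\tilde x$ starts from rest, satisfies $|\tilde x^{(r)}|\le L_1$, and is known with delay $\tau$.

Apply a controller of Section 2.3 with gain $k-\varepsilon$ and delay $(\kappa+\varepsilon)\lambda$. It gives $\tilde z$, vanishing until $T_0$, with
$$|\tilde x+\tilde z|\le W'/2,\qquad W'=\big(D_r(k-\varepsilon,L_1)+\varepsilon\big)(\kappa+\varepsilon)^r\lambda^r .$$
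Put $c=W'/2+3\varepsilon L\lambda^r$. Let $p_0$ be the Taylor polynomial of $z+X-c$ at $T_0$, of degree $r-1$.

By (19), $X-x$ is bounded on $[T_0,T_0+1]$ independently of $T_0$. So is its $r$-th derivative, and hence so are the intermediate derivatives. Under $u=k$, all $e^{(i)}(T_0)$ with $i<r$ tend to $+\infty$ with $T_0$, uniformly for bounded $a$. Thus, if $T_0$ is chosen large enough, $p_0\ge0$ on $[T_0,\infty)$.

Take a smooth compactly supported $\chi_0\ge0$ equal to $1$ near $0$, and set
$$p(t)=c+p_0(t)\,\chi_0\big((t-T_0)/T_1\big).$$
Since $\deg p_0<r$, a large $T_1$ gives $|p^{(r)}|\le\varepsilon$. For $t\ge T_0$, apply $u=p^{(r)}+\tilde z^{(r)}$. Then $|u|\le k$ and $z=p-X+\tilde z$, so $|e-p|\le c$ by (19).

We have $p\ge c$ always, and $p=c$ eventually. The settling time is bounded on bounded sets of initial states. Hence $W_\lambda\le2c$. Let $\lambda\to\infty$ and then $\varepsilon\to0$. Continuity of $D_r$ gives the upper bound in (10).

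**C. A noise that imitates delay.** Now take $\varphi_j^\lambda=\varphi_j-\eta$ for $j\ge1$, with $\varphi_0^\lambda=0$, and let $G$ be the corresponding factor. Choose a unit row vector $\alpha$ with $\alpha G(1/\lambda)\xi_1=|G(1/\lambda)\xi_1|$. Put $H_j=\alpha G\xi_j$ and $H_0=0$.

By (7), every subsequential limit of $\mathrm e^{-\kappa\sigma}H_1(\sigma/\lambda)$ is bounded by $1$ and equals $1$ at $\sigma=1$. Hence $H_1(\sigma/\lambda)\to\mathrm e^{\kappa\sigma}$.

Let $\Psi(\omega)=H_l(i\omega)$, where $l$ minimizes $\varphi_l^\lambda(\omega)$ over $0\le l\le m$. By (6),
$$|\Psi(\omega)-H_j(i\omega)|\le\sqrt2\,\mathrm e^{\lambda\varphi_j^\lambda(\omega)}\qquad(0\le j\le m). \tag{20}$$
In particular, $|\Psi|\le\sqrt2$.

By (7), the functions $H_1(\sigma/\lambda)$ are uniformly bounded on bounded subsets of $\Pi$. Their primitives therefore converge up to the axis, so their boundary values converge weakly on bounded intervals. There they have modulus at most $1+o(1)$, while the limit has modulus $1$. The convergence is therefore strong. With (20) for $j=1$, we get
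$$\Psi(\omega/\lambda)\to\mathrm e^{i\kappa\omega}\quad\text{in }L^2_{\rm loc}. \tag{21}$$

Let $f\in C_c^\infty(0,\infty)$ be real, with $\sup|f^{(r)}|<L$, and put $f_\lambda(t)=\lambda^rf(t/\lambda)$. Define
$$\nu_f(t)=\operatorname{Re}\int\Psi\,\widehat{f_\lambda}\,\mathrm e^{i\omega t}\frac{d\omega}{2\pi},\qquad Y_{j,f}(t)=\operatorname{Re}\int(i\omega)^{r_j}H_j(i\omega)\,\widehat{f_\lambda}\,\mathrm e^{i\omega t}\frac{d\omega}{2\pi}.$$
These signals have three properties.

1) $Y_{j,f}$ depends linearly and causally on $f_\lambda$, because $H_j$ is bounded and holomorphic in $\Pi$.
2) The noise $n_j=Y_{j,f}-\nu_f^{(r_j)}$ is admissible for large $\lambda$. Indeed, split its Fourier integral into bands. By (20), part $b$ is at most $C_f\lambda^r\mathrm e^{\lambda\varphi_{jb}-\lambda\eta}$.
3) By (21) and $|\Psi|\le\sqrt2$, we have $\lambda^{l-r}\nu_f^{(l)}(\lambda t)\to f^{(l)}(t+\kappa)$ uniformly on $\mathbb R$, for $0\le l\le r$.

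Thus the true motion runs ahead of the information in the measurements by $\kappa\lambda$.

**D. The lower bound.** We may assume $\kappa>0$. Suppose that, along a sequence $\lambda\to\infty$, controllers achieve the corridors $\bar W\lambda^r$.

Choose $c_\lambda$ so large that the ball of radius $\lambda^{r+1}$ about $(c_\lambda,0,\dots,0)$ lies in $\mathcal D$. Choose $T_\lambda$ so that $T_\lambda-\tau$ exceeds the settling time on this ball. Neither choice depends on $f$.

For each $f$ and all large $\lambda$, the motion $x(t)=c_\lambda+\nu_f(t-T_\lambda)$, with the shifted noise of Step C, is an admissible run starting in this ball. Let $u_f$ be its control, and set
$$U_f^\lambda(t)=\tfrac12(u_f-u_{-f})(T_\lambda+\lambda t).$$
This signal is bounded by $k$, vanishes for $t<0$, and is causal in $f$. The errors of the runs $f$ and $-f$ both lie in $[0,\bar W\lambda^r]$ after time $T_\lambda-\tau$. Subtracting them, the $r$-fold integral $Z_f^\lambda$ of $U_f^\lambda$ satisfies
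$$|Z_f^\lambda(t)+\lambda^{-r}\nu_f(\lambda t)|\le\bar W/2\qquad(t\ge-\kappa).$$

Take weak-* limits of $U_f^\lambda$ along one free ultrafilter, the same for all $f$. The bound $k$ and causality are preserved. By property 3), the limit satisfies
$$|Z_f(t)+f(t+\kappa)|\le\bar W/2\qquad(t\ge-\kappa). \tag{22}$$

The requirement that $f$ vanish for large $t$ can now be dropped. Every initial segment of a smooth $f$ with $\sup|f^{(r)}|<L$ extends to one that does vanish for large $t$: taper $f^{(r)}$ to zero, then cut off the remaining polynomial slowly. By causality, $Z_f$ is well defined and (22) persists.

Finally, let $x$ start from rest with $|x^{(r)}|\le L'<L$, and choose (12) with $(1+\varepsilon)L'<L$. Then $z(t)=Z_{\rho*x}(t-\kappa)$ is a controller for the delay $\kappa$, and $|x+z|\le\bar W/2+\varepsilon L$. Hence
$$D_r(k,L')\,\kappa^r\le\bar W+2\varepsilon L .$$
Let $\varepsilon\downarrow0$ and $L'\uparrow L$. This proves the lower bound in (10). ∎

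*Proof of Corollary 4.1:*

Put $\lambda=\ln N$. The noise is admissible for the levels $-1$ below $\Omega$ and $1$ above it. For these levels, (8) gives $\kappa=2/(\pi\Omega)$, so Theorem 4.1 gives the upper bound.

For the lower bound, repeat Steps C and D with
$$H_1=\dots=H_m=H(s)=\exp\Big(\frac{2\lambda(1-\eta)}\pi\arctan\frac s\Omega\Big).$$
Its boundary modulus is $1$ for $|\omega|<\Omega$ and $\mathrm e^{\lambda(1-\eta)}$ for $|\omega|>\Omega$. Take $\Psi=H$ on $|\omega|<\Omega$ and $\Psi=0$ elsewhere. Then (21) holds. The constructed noise has spectrum in $|\omega|\ge\Omega$, and it is bounded by $N$ for large $\lambda$. Formula (11) follows from (5). ∎
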